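# Breaking the Linear Sample Barrier: Estimating the Shape of a Permutation-based Model without Its Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A permutation-based model for ranking or crowd-labeling has two ingredients: a bivariate isotonic matrix, which we call its *shape*, and unknown permutations of the rows and columns. We ask how many noisy entries are needed to learn the shape alone. An $n\times n$ matrix of this kind cannot be estimated from $o(n)$ entries, but its shape can. Squared error $\epsilon$ in the normalized Frobenius norm takes $n^{1-\Theta(\epsilon)}$ Bernoulli observations, and is attained in polynomial time. If the order of the columns is known, the answer changes to $n^{1-\Theta(\sqrt\epsilon)}$. More precisely, we determine the minimax rate with $N$ observations up to constant factors, in the Frobenius norm for $N\le n/\log n$, and in absolute error for all $N\le n^{2-\delta}$.

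## 1 Introduction

Bivariate isotonic matrices with permuted rows and columns are a standard nonparametric model for pairwise comparisons and crowd-labeling [SBGW17, MPW18]. The permutations say which player is stronger, or which worker is more able. The sorted matrix, or shape, describes the population: how much ability varies, how often the weaker player wins, and how far the truth is from a parametric model.

Existing methods estimate the two ingredients together. Mao, Pananjady and Wainwright [MPW18] showed that with $N\ge n$ observations of an $n\times n$ matrix, the minimax squared error of this task is $n/N$ up to logarithmic factors. Sorting an estimate of the matrix gives an estimate of the shape, but the resulting guarantee is vacuous unless $N\gg n$. When $N=o(n)$, almost all rows and columns are never observed. It is natural to ask whether the shape can be learned nevertheless.

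**Related work.** Efficient estimators of the permuted matrix were developed in [SBGW17, MPW18, MPW20, LM20, PCV24], and estimators of its level sets in [GCV24]. Their guarantees require a growing number of observations per row. So do the guarantees for graphon estimators that sort vertices by degree [CA14, BCCG21]. Bickel, Chen and Levina [BCL11] used counts of trees to identify sparse network models, and Grebík and Rocha [GR22] characterized what such counts determine. We know of no earlier minimax rates for the shape.

The one-dimensional version of our question is well studied. Rigollet and Weed [RW19] found the rate $\log\log n/\log n$ for uncoupled isotonic regression. For $n$ coins tossed $t$ times each, the sorted biases can be estimated in absolute error at rate $1/t$ when $t\lesssim\log n$ [TKV17], and at rate $1/\sqrt{t\log n}$ for a range of larger $t$ [VKVK19]. Related results concern sorted distributions [HJW18] and spectra [KV17]. We borrow from this literature the use of polynomial approximation for upper bounds and of matching moments for lower bounds. In particular, our lower bound in absolute error is a Poisson form of the known one-dimensional bound.

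**Our contributions.** The distributions of the row and column means do not determine the shape, so the one-dimensional results do not give an estimator. We construct one, and show that in absolute error the entire shape is no harder to estimate than its row means. In the Frobenius norm it is strictly harder: the second unknown permutation replaces the squared error by its square root.

**Main theorem (informal).** *Given $N\le n/\log n$ Bernoulli observations of a permuted $n\times n$ bivariate isotonic matrix with shape $S^*$, we have*

$$
\inf_{\widehat S}\ \sup\ \mathbb E\Big[\frac1{n^2}\|\widehat S-S^*\|_F^2\Big]\asymp\frac{\log (n/N)}{\log n}.
$$

*If the column order is known, the rate is the square of this quantity. Both rates are attained in polynomial time.*

Like the two-dimensional sorting algorithm of [MPW18], our estimator forms blocks according to row and column sums. However, it assigns each row to the blocks with *signed* weights. These weights are useless for ranking any one row, but they are correct on average. The Frobenius lower bound rests on a bivariate isotonic function that has a jump along a curve and is nevertheless tridiagonal in the cosine basis. This lets us move the jump without changing the law of the data on any small tree.

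**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 gives applications, and Section 5 contains the proofs.

**Notation.** We identify a matrix in $\mathbb R^{n_1\times n_2}$ with the corresponding step function on $[0,1]^2$, and write $\|\cdot\|_p$ for the $L^p$ norm. Thus $\|M\|_2^2=\frac1{n_1n_2}\|M\|_F^2$. For vectors, $|\cdot|_1$ is the usual $\ell_1$ norm. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend at most on the parameters $\delta$ and $\zeta$ introduced below.

## 2 Background and problem setup

### 2.1 Matrix models

Let $n=n_1\ge n_2$. Following [MPW18], let $\mathbb C_{\sf BISO}$ be the set of matrices in $[0,1]^{n_1\times n_2}$ whose rows and columns are nondecreasing. Permuting their rows and columns gives the class $\mathbb C_{\sf Perm}$. Permuting only their rows gives the subclass $\mathbb C_{\sf Row}$.

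We also need to sort weighted matrices. Let $(F;\mu,\nu)$ be a matrix together with probability vectors on its rows and columns, and let $A\sim\mu$ and $B\sim\nu$. Writing $\mathsf q_u(X)$ for the $u$-quantile of a random variable $X$, define

$$
h_v(a)=\mathsf q_v(F_{a,B}),\qquad (F;\mu,\nu)^\uparrow(u,v)=\mathsf q_u\big(h_v(A)\big).
$$

In words, we sort every row and then every column. The result is nondecreasing in both arguments.

If $M^*\in\mathbb C_{\sf Perm}$ is a permuted version of $S^*\in\mathbb C_{\sf BISO}$, then sorting $M^*$ with uniform weights returns $S^*$. Hence $S^*$ is unique, and we call it the *shape* of $M^*$.

### 2.2 Observation model

We use the Poissonized model of [MPW18]. There are $\mathsf{Poi}(N)$ independent and identically distributed observations, where $N\ge1$. Each consists of a uniformly random position $(i,j)$ and a response $y=M^*_{ij}+z$. Given the position, the noise $z$ has mean zero and variance at most $\zeta^2$. The *Bernoulli model* is the case $y\sim\mathsf{Ber}(M^*_{ij})$.

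Write $\lambda=N/n$ for the expected number of observations per row. For $p\in\{1,2\}$ and a class $\mathbb C$, the minimax risk of shape estimation is

$$
\mathcal R_p(\mathbb C)=\inf_{\widehat S}\sup_{M^*\in\mathbb C}\mathbb E\|\widehat S-S^*\|_p^p .
$$

## 3 Main results

Fix $\delta\in(0,1)$, and assume that $n$ exceeds a constant depending on $\delta$. Our results involve the rate

$$
\rho=\begin{cases}\dfrac{\log\big(e\log (n)/\lambda\big)}{\log n}&\text{if }\lambda\le\log n,\\[3mm] \dfrac1{\sqrt{\lambda\log n}}&\text{if }\lambda\ge\log n.\end{cases}
$$

### 3.1 Statistical limits of estimation

**Theorem 1.** *Consider the Bernoulli model with $N\le n^{2-\delta}$.*

*(a) For every $n_2\le n$, we have $\mathcal R_1(\mathbb C_{\sf Perm})\asymp\mathcal R_1(\mathbb C_{\sf Row})\asymp\rho$.*

*(b) For $n_2=n$, we have*

$$
\frac{\log(1+n/N)}{\log n}\lesssim\mathcal R_2(\mathbb C_{\sf Perm})\lesssim\rho .
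$$

*In particular, $\mathcal R_2(\mathbb C_{\sf Perm})\asymp\rho\asymp\frac{\log(n/N)}{\log n}$ whenever $N\le n/\log n$.*

*(c) For $n_2=n$ and $N\le n$, we have $\mathcal R_2(\mathbb C_{\sf Row})\asymp\rho^2$.*

*All the upper bounds are attained in polynomial time.*

For fixed small $\epsilon$ and large $n$, parts (b) and (c) give the sample sizes $n^{1-\Theta(\epsilon)}$ and $n^{1-\Theta(\sqrt\epsilon)}$. There is no such separation for estimating $M^*$ itself, since the lower bound of [MPW18] already holds over $\mathbb C_{\sf Row}$.

For $N\gg n/\log n$, the two sides of part (b) need not match. They differ by a factor $\log\log n$ at $N=n$. For larger $N$, sorting the least squares estimator gives $\mathcal R_2\lesssim n\log^2(n)/N$, by [MPW18, Theorem 1] and Lemma 1 below. Our lower bound is therefore always sharp up to logarithmic factors.

Removing the noise does not lower the threshold for consistency.

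**Proposition 1.** *If $n_2=n$ and $N\le n^{1-\delta}$, then $\mathcal R_2(\mathbb C_{\sf Perm})\gtrsim1$ even when $\zeta=0$.*

Together with Theorem 2 below, this shows that for each fixed $\zeta\geq 0$, the shape can be estimated consistently if and only if $N\ge n^{1-o(1)}$.

### 3.2 Efficient algorithms

Let $r_i$ be the mean of row $i$ of $M^*$, and let $c_j$ be the mean of column $j$. Any two rows are ordered entrywise, so

$$
\frac1{n_2}\sum_j|M^*_{ij}-M^*_{i'j}|=|r_i-r_{i'}|,\tag{1}
$$

and the same holds for columns. Grouping the rows and columns into $k$ blocks according to their means therefore changes the shape by only $O(1/k)$.

We cannot form these blocks, since we cannot estimate $r_i$. We can, however, estimate any *polynomial* in $r_i$ without bias. We thus replace the indicators of the blocks by a polynomial partition of unity.

For an integer $k\ge1$, let

$$
g(z)=\sum_{l=0}^{k-1}e^{l(\mathrm iz-1/k)},\qquad G(z)=g(z)^2g(-z)^2,\qquad Z=\frac k\pi\int_{-\pi}^\pi G .
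$$

For $a\in[k]$, let $\theta_a=\pi(a-\frac12)/k$ and $t_a=\frac12-\cos\theta_a$. Since $G$ is a real, even trigonometric polynomial of degree $2k-2$, the formula

$$
p_a\big(\tfrac12-\cos\theta\big)=\frac{G(\theta-\theta_a)+G(\theta+\theta_a)}Z
$$

defines a polynomial $p_a(r)=\sum_{d\le 2k}p_{a,d}\,r^d$. The kernel $G$ is a variant of the classical Jackson kernel (see, e.g., [WWAF06]), damped so that it has no real zeros.

**Subroutine 1 (signed blocking).** The input is a sample with $\lambda'$ expected observations per row.

- Step 1: For each row $i$, with responses $y_1,y_2,\ldots$, and each $a\in[k]$, compute
$$
\widehat P_{ia}=\sum_{d\le2k}\frac{p_{a,d}}{(\lambda')^d}\sum_{\ell_1,\dots,\ell_d\text{ distinct}}y_{\ell_1}\cdots y_{\ell_d}.
$$
The inner sum equals one when $d=0$.
- Step 2: Let $\widehat\mu_a$ be the average of $\widehat P_{ia}$ over all rows, observed or not. Let $\widetilde\mu$ be the probability vector proportional to the positive part of $\widehat\mu$.

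**Algorithm 1 (signed two-dimensional sorting).**

- Step 0: Replace each column by $\lceil n/n_2\rceil$ copies, and move each observation to a uniformly random copy of its column. This preserves the model and the function $S^*$, and the new width satisfies $n\le n_2<2n$. Split the observations at random into three independent Poisson samples of mean size $N/3$.
- Step 1: Apply Subroutine 1 to the rows of the first sample to get $(\widehat P,\widehat\mu,\widetilde\mu)$. Apply it to the columns of the second sample to get $(\widehat Q,\widehat\nu,\widetilde\nu)$.
- Step 2: Let $Y_{ij}$ be $3n_1n_2/N$ times the sum of the responses at $(i,j)$ in the third sample. If $\widehat\mu_a,\widehat\nu_b>0$, let $\widehat W_{ab}$ be the point of $[0,1]$ nearest to
$$
\frac1{\widehat\mu_a\widehat\nu_b}\cdot\frac1{n_1n_2}\sum_{i,j}\widehat P_{ia}Y_{ij}\widehat Q_{jb}.
$$
Otherwise, set $\widehat W_{ab}=0$.
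- Step 3: Return the matrix $\widehat S$ of averages of $(\widehat W;\widetilde\mu,\widetilde\nu)^\uparrow$ over the cells of the original grid.

The inner sums in Subroutine 1 are multiples of elementary symmetric polynomials. The algorithm therefore uses polynomially many arithmetic operations.

Signed weights inflate the variance. For a sufficiently large universal constant $C_0$, the inflation is measured by

$$
\Gamma_k(\lambda')=\sum_{d=0}^{2k}\frac1{d!}\Big(\frac{C_0(1+\zeta^2)k^2}{\lambda'}\Big)^d\le s^{2k}\exp\Big(\frac{C_0(1+\zeta^2)k^2}{s\lambda'}\Big),\tag{2}
$$

where the inequality holds for every $s\ge1$.

**Theorem 2.** *For every $M^*\in\mathbb C_{\sf Perm}$, $k\ge1$ and $N\le n^2$, Algorithm 1 satisfies*

$$
\mathbb E\|\widehat S-S^*\|_2^2\le\mathbb E\|\widehat S-S^*\|_1\lesssim\frac1k+\frac{k\,\Gamma_k(\lambda/6)}{\sqrt N}.\tag{3}
$$

*If $N\le n^{2-\delta}$ and $k=\max\{1,\lfloor c/\rho\rfloor\}$ for a sufficiently small constant $c$, then both risks are $O(\rho)$.*

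## 4 Applications

Let $\Psi$ be a functional that is invariant under row and column permutations and Lipschitz in $\|\cdot\|_1$. Theorem 2 gives $\mathbb E|\Psi(\widehat S)-\Psi(M^*)|\lesssim\rho$, so a single estimate serves all such functionals.

In crowd-labeling, $M^*_{ij}$ is the probability that worker $i$ answers question $j$ correctly. We may take $\Psi$ to be the distance from $M^*$ to the Dawid–Skene class of matrices with constant rows. Thus the misfit of this parametric model can be estimated consistently from a vanishing average number of calibration questions per worker.

In ranking, the strongly stochastically transitive (SST) matrices form a subclass of $\mathbb C_{\sf Perm}$. Reversing the columns of the shape recovers such a matrix up to a relabeling of the players. Consequently, $n^{1-c\epsilon}$ games suffice to estimate each of the following to within $\epsilon$:

- the rate of upsets;
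- the probability that three random players form a cycle;
- the distance in $\|\cdot\|_1$ to the Bradley–Terry model.

The lower bounds in Theorem 1(a) and (b) also hold for the SST class. Given a matrix $M\in\mathbb C_{\sf Perm}$ of side $\lfloor n/2\rfloor$, form a strong group of players indexed by its rows and a weak group indexed by its columns. Let games within a group be fair, and let $i$ beat $j$ with probability $(1+M_{ij})/2$. If $n$ is odd, add a player who always loses. The resulting matrix is SST, and its shape contains an affine image of the shape of $M$ as a fixed block. Its observations can be simulated from those of $M$.

## 5 Proofs

### 5.1 Some preliminary lemmas

The first lemma says that sorting is a contraction. For related facts about monotone kernels, see [BJR12].

**Lemma 1.** *Let $(A,A')$ be a coupling of $\mu$ and $\mu'$, and let $(B,B')$ be an independent coupling of $\nu$ and $\nu'$. For $p\ge1$, we have*

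$$
\|(F;\mu,\nu)^\uparrow-(F';\mu',\nu')^\uparrow\|_p^p\le\mathbb E|F_{A,B}-F'_{A',B'}|^p .
$$

*Proof.* The quantile coupling is optimal on the line, so

$$
\int_0^1|\mathsf q_u(X)-\mathsf q_u(X')|^p\,du\le\mathbb E|X-X'|^p.\tag{4}
$$

Applying (4) for each fixed $v$ bounds the left side of the lemma by $\mathbb E\int_0^1|h_v(A)-h'_v(A')|^p\,dv$. Now apply (4) again, conditionally on $(A,A')$. ∎

**Lemma 2.** *The polynomials $p_a$ sum to one and are positive on $[0,1]$. For $r\in[0,1]$ and $d\ge1$, they satisfy*

$$
\sum_ap_a(r)(r-t_a)^2\le\frac C{k^2}\qquad\text{and}\qquad|p_a^{(d)}(r)|\le(Ck)^d\,p_a(r),\tag{5}
$$

*where $C$ is universal.*

*Proof.* Let $|\theta|_\circ$ be the distance from $\theta$ to $2\pi\mathbb Z$, and let $\psi(\theta)=k/(1+k|\theta|_\circ)$. The closed form

$$
g(z)=\frac{1-e^{\mathrm ikz-1}}{1-e^{\mathrm iz-1/k}}
$$

gives $|g(\theta)|\asymp\psi(\theta)$ for real $\theta$. Hence $G=|g|^4\asymp\psi^4$ on the real line, and $Z\asymp k^4$. In particular, each $p_a$ is positive on $[0,1]$.

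The $2k$ points $\pm\theta_a$ are equally spaced on the circle, and $G$ has degree less than $2k$. It follows that $\sum_ap_a=1$. For $r=\frac12-\cos\theta$ with $\theta\in[0,\pi]$, we have $p_a(r)\lesssim(1+k|\theta-\theta_a|)^{-4}$ and $|r-t_a|\le|\theta-\theta_a|$. Summing over $a$ gives the first bound.

For real $|\eta|\le1$, the series for $g$ gives $|g(\theta+\mathrm i\eta)|\le ke^{k|\eta|}$. The closed form gives $|g(\theta+\mathrm i\eta)|\lesssim e^{k|\eta|}/|\theta|_\circ$. Moreover, $\psi(\theta+x)\le e^{k|x|}\psi(\theta)$ for real $x$. Combining these facts,

$$
|G(\theta+w)|\lesssim e^{8k|w|}G(\theta)\qquad\text{for real }\theta\text{ and complex }|w|\le1 .
$$

We may assume that $d\le2k$. The function $\arccos$ is analytic and $2$-Lipschitz on the complex disc of radius $3/4$ about zero. Hence $|p_a|\lesssim e^{2d}p_a(r)$ on the disc of radius $d/(8k)\le1/4$ about $r$. Cauchy's estimate yields $|p_a^{(d)}(r)|\lesssim d!\,(8k/d)^de^{2d}p_a(r)$, which gives the second bound. ∎

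**Lemma 3.** *Apply Subroutine 1 to $n'\ge n$ independent rows. Suppose that row $i$ has $\mathsf{Poi}(\lambda')$ i.i.d. responses, with mean $r_i\in[0,1]$ and second moment at most $1+\zeta^2$. Let $P_{ia}=p_a(r_i)$, $\mu_a=\frac1{n'}\sum_iP_{ia}$ and $\Gamma\ge\Gamma_k(\lambda')$. Then*

$$
\mathbb E\widehat P_{ia}=P_{ia},\qquad\mathbb E\widehat P_{ia}^2\le\Gamma P_{ia},\qquad\mathbb E(\widehat\mu_a-\mu_a)^2\le\frac{\Gamma\mu_a}n.\tag{6}
$$

*Moreover, $\widetilde\mu_a\le(\widehat\mu_a)_+$ for every $a$, and*

$$
\mathbb E|\widetilde\mu-\mu|_1\lesssim\sqrt{\frac{k\Gamma}n},\qquad\mathbb E\,\mathsf W_1(\widetilde\mu,\mu)\lesssim\sqrt{\frac\Gamma n}+\frac{k\Gamma}n,\tag{7}
$$

*where $\mathsf W_1$ is the transport distance with cost $|t_a-t_{a'}|$.*

*Proof.* Consider a row whose responses have mean $r$ and second moment $\tau$. Let $L(x)=\prod_\ell(1+xy_\ell/\lambda')$. The Poisson generating function gives

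$$
\mathbb EL(x)=e^{xr},\qquad\mathbb E[L(x)L(x')]=e^{xr+x'r+xx'\tau/\lambda'}.
$$

For a polynomial $f$, let $\widehat f=f(\partial_x)L(x)|_{x=0}$, so that $\widehat P_{ia}=\widehat{p_a}$. Note that $f(\partial_x)(x^de^{xr})|_{x=0}=f^{(d)}(r)$. Expanding $e^{xx'\tau/\lambda'}$ therefore gives

$$
\mathbb E\widehat f=f(r),\qquad\mathbb E\widehat f^{\,2}=\sum_{d\ge0}\frac{(\tau/\lambda')^d}{d!}f^{(d)}(r)^2 .
$$

If $f$ is a sum of distinct polynomials $p_a$, then (5) yields $\mathbb E\widehat f^{\,2}\le\Gamma f(r)^2\le\Gamma f(r)$. By independence of the rows, this proves (6). It also shows that each partial sum of $\widehat\mu-\mu$ has second moment at most $\Gamma/n$.

Since $\sum_ap_a=1$, we have $\sum_a\widehat\mu_a=1$. Hence $\widetilde\mu\le\widehat\mu_+$, and

$$
|\widetilde\mu-\widehat\mu|_1=2\sum_a(\widehat\mu_a)_-\le2|\widehat\mu-\mu|_1 .
$$

The first bound in (7) now follows from (6) and $\sum_a\sqrt{\mu_a}\le\sqrt k$.

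For the second, the inequality $(\widehat\mu_a)_-\le(\widehat\mu_a-\mu_a)^2/(4\mu_a)$ gives $\mathbb E|\widetilde\mu-\widehat\mu|_1\le k\Gamma/(2n)$. Finally,

$$
\mathsf W_1(\widetilde\mu,\mu)=\sum_{a<k}(t_{a+1}-t_a)\Big|\sum_{a'\le a}(\widetilde\mu_{a'}-\mu_{a'})\Big|.
$$

Each absolute value has mean at most $\sqrt{\Gamma/n}+k\Gamma/(2n)$, and $t_k-t_1\le2$. ∎

### 5.2 Proof of Theorem 1

#### 5.2.1 Proof of upper bounds

The upper bounds in parts (a) and (b) follow from Theorem 2, which is proved in Section 5.4.

For part (c), let $k=\lfloor c/\rho\rfloor\le c\log n$. We may assume that $k\ge1$, since otherwise the claim is trivial. Split the columns into $k^2$ consecutive groups, of sizes between $n/(2k^2)$ and $2n/k^2$. Let $\overline M$ be obtained by averaging each row of $M^*$ within each group. The rows are nondecreasing, so $\|\overline M-M^*\|_2^2\le2/k^2$. By Lemma 1, the same bound holds for the two shapes.

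Fix a group, and let $r_i$ now denote the mean of row $i$ on that group. On this group, each column of the shape of $\overline M$ is the quantile function of $r_I$, where $I$ is uniform. Apply Subroutine 1 to the observations in the group, for which $\lambda'\ge\lambda/(2k^2)$. Estimate each of these columns by the quantile function of $t_{\widetilde A}$, where $\widetilde A\sim\widetilde\mu$, averaged over cells.

Draw $A$ with $\Pr(A=a\mid I)=P_{Ia}$, and couple it maximally to $\widetilde A$. By (4), (5) and (7), the expected squared error of each column is at most a constant times

$$
\frac1{k^2}+\sqrt{\frac{k\Gamma}n},\qquad\text{where }\Gamma=\Gamma_k\Big(\frac\lambda{2k^2}\Big).
$$

Apply (2) with $s=2ek^2\log(n)/\lambda$. Since $\lambda\le1$, we have $\log s\le3\rho\log n$. Hence $\Gamma\le n^{6c+Cc^2}\le\sqrt n$ for small $c$. The total error is therefore $O(k^{-2})=O(\rho^2)$. ∎

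#### 5.2.2 Reduction to testing

Given a function $S:[0,1]^2\to[0,1]$ that is nondecreasing in both arguments, let $M^*_{ij}=S(U_i,V_j)$, where the $U_i$ and $V_j$ are i.i.d. uniform. Then $M^*\in\mathbb C_{\sf Perm}$. Let $\mathbb P_S$ be the resulting law of the data. We use the following form of Assouad's lemma.

**Lemma 4.** *Let $p\in\{1,2\}$. Let $S_\varepsilon$, for $\varepsilon\in\{\pm\}^m$, be such functions, and let $\Omega_1,\dots,\Omega_m\subseteq[0,1]^2$ be disjoint. Suppose that:*

- *on $\Omega_s$, the function $S_\varepsilon$ depends only on $\varepsilon_s$, and its two versions are at distance at least $\Delta$ in $\|\cdot\|_p^p$;*
- *flipping one sign changes $\mathbb P_{S_\varepsilon}$ by at most $1/2$ in total variation;*
- *either $n_2=n$, or no $S_\varepsilon$ depends on its second argument.*

*Then every estimator has average risk at least $m\Delta/16-C/\sqrt n$ over these random matrices.*

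*Proof.* On $\Omega_s$, the losses of any estimate against the two versions sum to at least $\Delta/2$. Hence the average over $\varepsilon$ of $\mathbb E\|\widehat S-S_\varepsilon\|_p^p$ is at least $m\Delta/8$.

The shape of $M^*$ is $S^*(u,v)=S_\varepsilon(\widehat U(u),\widehat V(v))$, where $\widehat U$ and $\widehat V$ are the empirical quantile functions. Let $\kappa$ be their largest deviation from the identity, ignoring $\widehat V$ if it plays no role. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\kappa\lesssim n^{-1/2}$. By monotonicity, with arguments truncated to $[0,1]$,

$$
\|S^*-S_\varepsilon\|_p^p\le\iint\big[S_\varepsilon(u+\kappa,v+\kappa)-S_\varepsilon(u-\kappa,v-\kappa)\big]\,du\,dv\le4\kappa .
$$

The claim follows from $\|\widehat S-S^*\|_p^p\ge\frac12\|\widehat S-S_\varepsilon\|_p^p-\|S^*-S_\varepsilon\|_p^p$. ∎

The next two constructions use the densities $(1\pm\cos\omega\theta)/\pi$ on $[0,\pi]$, where $\omega$ is a positive multiple of four. Let $\theta_\pm(u)$ be their quantile functions. Both distribution functions equal $1/4$ at $\pi/4$ and $3/4$ at $3\pi/4$, and their difference is $2\sin(\omega\theta)/(\pi\omega)$. Therefore $\theta_\pm$ map $[\frac14,\frac34]$ onto $[\frac\pi4,\frac{3\pi}4]$, and

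$$
\int_{1/4}^{3/4}|\theta_+(u)-\theta_-(u)|\,du=\int_{\pi/4}^{3\pi/4}\frac{2|\sin\omega\theta|}{\pi\omega}\,d\theta=\frac2{\pi\omega}.\tag{8}
$$

#### 5.2.3 Proof of lower bounds in parts (a) and (c)

Let $S_\pm(u,v)=\sin^2(\theta_\pm(u)/2)$, where $\omega$ is the least multiple of four above $5/\rho$. The resulting matrices lie in $\mathbb C_{\sf Row}$. By (8), we have $\|S_+-S_-\|_1\gtrsim1/\omega\gtrsim\rho$.

Given its angle $\theta$, a row with $T$ observations produces a specified sequence containing $l$ ones with probability

$$
f(\theta)=\sin^{2l}(\theta/2)\cos^{2(T-l)}(\theta/2).
$$

The probabilities of this sequence under the two hypotheses differ by $\frac1\pi\int_{-\pi}^\pi f(\theta)e^{\mathrm i\omega\theta}d\theta$. Shift the contour to $\operatorname{Im}z=\eta>0$, where $|\sin(z/2)|^2+|\cos(z/2)|^2=\cosh\eta$. Summing over sequences and averaging over $T\sim\mathsf{Poi}(\lambda)$ bounds the total variation distance for one row by

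$$
e^{-\omega\eta}\,\mathbb E(\cosh\eta)^T=\exp\big(-\omega\eta+\lambda(\cosh\eta-1)\big).
$$

Take $\eta=\rho\log n$. In both cases of the definition of $\rho$, we have $\lambda(\cosh\eta-1)\le3\log n$. The distance is thus at most $n^{-2}$ per row, and at most $1/n$ in total.

Since $N\le n^{2-\delta}$, we have $\rho\sqrt n\to\infty$. Lemma 4 with $m=1$ therefore gives $\mathcal R_1(\mathbb C_{\sf Row})\gtrsim\rho$. By Jensen's inequality,

$$
\mathcal R_2(\mathbb C_{\sf Perm})\ge\mathcal R_2(\mathbb C_{\sf Row})\gtrsim\rho^2.\tag{9}
$$

This completes the proof of parts (a) and (c). ∎

#### 5.2.4 Proof of lower bound in part (b)

For $\lambda\ge\log n$ the claim follows from (9), so assume that $\lambda\le\log n$. To improve on (9), we need shapes that differ by a constant on a set of area of order $1/\omega$. On $[0,\pi]^2$, define

$$
H(\theta,\phi)=\frac12-\frac{\cos\theta}4+\frac{\sin\theta}4\Big(\mathbf 1\{\phi<\theta\}-\frac\theta\pi\Big).
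$$

This function takes values in $[0,1]$ and is nonincreasing in $\phi$. As a function of $\theta$, it jumps up by $\frac14\sin\phi$ at $\theta=\phi$. Elsewhere, the inequality $x\cos x\le\sin x$ on $[0,\pi]$, applied to $x=\theta$ or $x=\pi-\theta$, gives

$$
\partial_\theta H\ge\tfrac14\big(1-\tfrac2\pi\big)\sin\theta\ge0 .
$$

Hence the functions

$$
S_\pm(u,v)=H\big(\theta_\pm(u),\pi(1-v)\big)
$$

are nondecreasing in both arguments. If $u\in[\frac14,\frac34]$ and $\pi(1-v)$ lies strictly between $\theta_+(u)$ and $\theta_-(u)$, then they differ by at least the jump, which is at least $1/(4\sqrt2)$. By (8),

$$
\|S_+-S_-\|_2^2\ge\frac1{16\pi^2\omega}.\tag{10}
$$

View the observations as the edges of a bipartite multigraph on the rows and columns. The next lemma is the key step.

**Lemma 5.** *On any tree with fewer than $\omega$ edges, the responses have exactly the same joint law under $S_+$ and $S_-$.*

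*Proof.* Let $(\mathcal Hf)(\theta)=\frac1\pi\int_0^\pi H(\theta,\phi)f(\phi)\,d\phi$. Direct integration gives $\mathcal H1=\frac12-\frac14\cos\theta$ and, for $l\ge1$,

$$
\mathcal H\cos(l\,\cdot)=\frac{\sin\theta\,\sin l\theta}{4\pi l}=\frac{\cos(l-1)\theta-\cos(l+1)\theta}{8\pi l}.
$$

Thus $\mathcal H$ is tridiagonal in the cosine basis. This basis of $L^2[0,\pi]$ is orthogonal and complete, so the adjoint of $\mathcal H$ is tridiagonal too. The same statements hold for the kernel $1-H$.

The probability of a given pattern of responses is an average over independent uniform angles, one for each vertex. The integrand has a factor $H$ or $1-H$ for each edge, and a factor $1+\alpha\cos\omega\theta$ for each row vertex, where $\alpha=\pm1$. We show that this average is an even polynomial in $\alpha$.

Root the tree and integrate from the leaves upward. A rooted subtree with $s$ edges contributes a function $\sum_h\alpha^hf_h$ of the angle at its root. We claim that $f_h$ is a cosine polynomial whose frequencies lie within distance $s$ of the set

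$$
\{l\omega:\ l\in\mathbb Z,\ l\equiv h\ (\mathrm{mod}\ 2)\}.
$$

This holds for a single vertex. Multiplying two contributions at a common root adds or subtracts their frequencies, and adds their values of $h$ and of $s$. Passing along an edge applies a tridiagonal operator, which changes each frequency by at most one. The claim follows by induction.

Averaging over the angle at the root extracts the frequency zero. If $s<\omega$, this frequency is absent from $f_h$ for every odd $h$. ∎

**Lemma 6.** *Let $n_2=n$, and retain each row and column independently with probability $1/m$. Suppose that $\lambda/m\le1/30$ and that the integer $\omega$ is at least $4\log n/\log(m/\lambda)$. With probability at least $1/2$, the observations between retained vertices form a forest whose components all have fewer than $\omega$ edges.*

*Proof.* Each entry is observed $\mathsf{Poi}(\lambda/n)$ times. Counting a repeated entry as a cycle of length two, the expected number of cycles is at most $\sum_{l\ge1}(\lambda/m)^{2l}\le1/899$. By Cayley's formula, the expected number of trees with $\omega$ edges is at most

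$$
\binom{2n}{\omega+1}(\omega+1)^{\omega-1}\Big(\frac\lambda{nm}\Big)^\omega\le2en\Big(\frac{2e\lambda}m\Big)^\omega\le2en\Big(\frac\lambda m\Big)^{\omega/2}\le\frac{2e}n .
$$

Markov's inequality completes the proof. ∎

Now let $m=\lceil30\lambda\rceil$, and let $\omega$ be the least multiple of four allowed by Lemma 6. Divide $[0,1]^2$ into $m\times m$ equal squares, indexed by $(s,s')$. Define $S_\varepsilon$ to be:

- zero on the squares with $s+s'<m+1$;
- one on the squares with $s+s'>m+1$;
- a rescaled copy of $S_{\varepsilon_s}$ on the square $\Omega_s$ with index $(s,m+1-s)$.

This function is nondecreasing in both arguments. By (10), we may take $\Delta=1/(16\pi^2\omega m^2)$ in Lemma 4.

Condition on the observed positions, and on the interval of length $1/m$ containing each $U_i$ and $V_j$. The law of these variables does not depend on $\varepsilon$. Responses outside the squares $\Omega_s$ are then deterministic. The remaining responses are independent across the connected components that they form.

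By Lemmas 5 and 6, with probability at least $1/2$ the conditional law of the data is unchanged when $\varepsilon_s$ is flipped. Lemma 4 therefore gives

$$
\mathcal R_2(\mathbb C_{\sf Perm})\ge\frac c{m\omega}-\frac C{\sqrt n}\gtrsim\frac{\log(m/\lambda)}{m\log n}\asymp\frac{\log(1+1/\lambda)}{\log n},
$$

where we used $m\omega\lesssim\log^2n$. ∎

### 5.3 Proof of Proposition 1

We adapt the Thue–Morse construction of words with equal subsequence counts [MMSSS91]. Define words in the letters $\mathsf R,\mathsf C$ by

$$
\alpha_0=\mathsf R,\qquad\beta_0=\mathsf C,\qquad\alpha_{j+1}=\alpha_j\beta_j,\qquad\beta_{j+1}=\beta_j\alpha_j .
$$

For a word $w=w_1w_2\cdots$, let $\Phi(w)=e^{w_1}e^{w_2}\cdots$, viewed as a power series in two noncommuting variables. The difference $\Phi(\alpha_{j+1})-\Phi(\beta_{j+1})$ is the commutator of $\Phi(\alpha_j)-\Phi(\beta_j)$ and $\Phi(\beta_j)-1$. By induction, $\Phi(\alpha_j)$ and $\Phi(\beta_j)$ agree through degree $j$.

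Let $\omega=\lceil4/\delta\rceil$ and $h=2^{\omega-1}$. Each of $\alpha_\omega$ and $\beta_\omega$ contains $h$ copies of each letter. For either word $w$, form the $h\times h$ binary matrix that records whether the $a$-th $\mathsf R$ follows the $b$-th $\mathsf C$, and reverse its columns. This gives two distinct bivariate isotonic matrices $S_\pm$, with $\|S_+-S_-\|_2^2\ge h^{-2}$.

Under $\mathbb P_{S_\pm}$, each row picks a uniform occurrence of $\mathsf R$ in $w$, and each column picks a uniform occurrence of $\mathsf C$. Consider a component with $x$ rows and $x'$ columns. By the multinomial formula, its vertices, listed by position, spell a given word with probability $x!\,x'!\,h^{-x-x'}$ times the coefficient of that word in $\Phi(w)$. Given the spelled word, the rows and columns occupy its letters in uniformly random order, with ties broken at random. This order determines the noiseless responses.

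Hence the two laws agree on components with at most $\omega$ vertices. Lemmas 6 and 4, with $m=1$, give $\mathcal R_2\ge h^{-2}/16-C/\sqrt n$. ∎

### 5.4 Proof of Theorem 2

We work with the matrix obtained after Step 0, and write $\Gamma=\Gamma_k(\lambda/6)$. Lemma 3 applies to the rows. It also applies to the columns, with $Q_{jb}=p_b(c_j)$ and $\nu_b=\frac1{n_2}\sum_jQ_{jb}$. The arrays $\widehat P$, $\widehat Q$ and $Y$ are independent.

Let $I$ be a uniform row, and draw $A$ with $\Pr(A=a\mid I)=P_{Ia}$. Independently, draw $(J,B)$ for the columns in the same way. Define

$$
W_{ab}=\mathbb E[M^*_{IJ}\mid A=a,B=b],\qquad\overline M_{aj}=\mathbb E[M^*_{Ij}\mid A=a],\qquad\gamma_a=\mathbb E\big[|r_I-t_a|\bigm|A=a\big].
$$

By Lemma 2,

$$
\sum_a\mu_a\gamma_a^2\le\mathbb E(r_I-t_A)^2\lesssim k^{-2}.\tag{11}
$$

The averaging in Step 3 cannot increase the loss. It thus suffices to bound the distances between consecutive members of the list

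$$
S^*,\qquad(W;\mu,\nu)^\uparrow,\qquad(W;\widetilde\mu,\widetilde\nu)^\uparrow,\qquad(\widehat W;\widetilde\mu,\widetilde\nu)^\uparrow .
$$

#### 5.4.1 Error from blocking

Let $(I',J')$ be a conditionally independent copy of $(I,J)$ given $(A,B)$. Each of the four indices is uniform, and $(I,I')$ is independent of $(J,J')$. By Lemma 1, Jensen's inequality, (1) and (11), the first distance is at most

$$
\mathbb E|M^*_{IJ}-W_{AB}|\le\mathbb E|M^*_{IJ}-M^*_{I'J'}|\le\mathbb E|r_I-r_{I'}|+\mathbb E|c_J-c_{J'}|\lesssim\frac1k.\tag{12}
$$

#### 5.4.2 Error in the block weights

Condition on the data. Let $(A,\widetilde A)$ be a $\mathsf W_1$-optimal coupling of $\mu$ and $\widetilde\mu$. Since the cost is a metric, we may choose it to leave the common mass in place, so that $\Pr(A\ne\widetilde A)=\frac12|\widetilde\mu-\mu|_1$. Choose $(B,\widetilde B)$ independently in the same way. Pointwise,

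$$
|W_{AB}-W_{\widetilde A\widetilde B}|\le|W_{AB}-W_{\widetilde AB}|+|W_{AB}-W_{A\widetilde B}|+\mathbf 1\{A\ne\widetilde A,\ B\ne\widetilde B\}.\tag{13}
$$

We have $\nu_bW_{ab}=\frac1{n_2}\sum_jQ_{jb}\overline M_{aj}$. Together with (1), this gives

$$
\sum_b\nu_b|W_{ab}-W_{a'b}|\le\frac1{n_2}\sum_j|\overline M_{aj}-\overline M_{a'j}|\le\gamma_a+\gamma_{a'}+|t_a-t_{a'}| .
$$

The first term in (13) therefore has conditional mean at most $\sum_a(\mu_a+\widetilde\mu_a)\gamma_a+\mathsf W_1(\widetilde\mu,\mu)$.

Now take the expectation over the data. Since $\widetilde\mu_a\le\mu_a+|\widehat\mu_a-\mu_a|$, the bounds (6) and (11) and the Cauchy–Schwarz inequality give

$$
\mathbb E\sum_a(\mu_a+\widetilde\mu_a)\gamma_a\lesssim\frac1k+\sqrt{\frac\Gamma n}\sum_a\sqrt{\mu_a}\,\gamma_a\lesssim\frac1k+\sqrt{\frac\Gamma n}.
$$

The transport term is bounded in (7), and the second term of (13) is symmetric to the first. By (7) and the independence of $\widetilde\mu$ and $\widetilde\nu$, the last term has mean $O(k\Gamma/n)$. By Lemma 1, the second distance has mean at most a constant times

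$$
\frac1k+\sqrt{\frac\Gamma n}+\frac{k\Gamma}n.\tag{14}
$$

#### 5.4.3 Error in the block values

Recall that $\widetilde\mu\le\widehat\mu_+$ and $\widetilde\nu\le\widehat\nu_+$. By Lemma 1, the third distance is at most

$$
\sum_{a,b}\widetilde\mu_a\widetilde\nu_b|\widehat W_{ab}-W_{ab}|\le\sum_{a,b}|D_{ab}|,\qquad\text{where }D_{ab}=\frac1{n_1n_2}\sum_{i,j}\widehat P_{ia}\widehat Q_{jb}(Y_{ij}-W_{ab}).
$$

Write $\xi=\widehat P-P$ and $\xi'=\widehat Q-Q$. The definition of $W$ gives $\sum_{i,j}P_{ia}Q_{jb}(M^*_{ij}-W_{ab})=0$. Hence $D_{ab}$ is the sum of four terms $D^{(1)}_{ab},\dots,D^{(4)}_{ab}$, which are the averages over $(i,j)$ of

$$
\widehat P_{ia}\widehat Q_{jb}(Y_{ij}-M^*_{ij}),\quad\xi_{ia}\xi'_{jb}(M^*_{ij}-W_{ab}),\quad\xi_{ia}Q_{jb}(M^*_{ij}-W_{ab}),\quad P_{ia}\xi'_{jb}(M^*_{ij}-W_{ab}).
$$

The entries $Y_{ij}$ are independent, with mean $M^*_{ij}$ and variance at most $3(1+\zeta^2)n_1n_2/N$. In each of the first two terms, the summands are centered and uncorrelated. Thus (6) gives

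$$
\mathbb E(D^{(1)}_{ab})^2\lesssim\frac{\Gamma^2\mu_a\nu_b}N,\qquad\mathbb E(D^{(2)}_{ab})^2\le\frac{\Gamma^2\mu_a\nu_b}{n^2}.
$$

Since $\sum_{a,b}\sqrt{\mu_a\nu_b}\le k$, these terms contribute $O(k\Gamma/\sqrt N+k\Gamma/n)$.

For the third term, write $D^{(3)}_{ab}=\frac1n\sum_i\xi_{ia}x_{iab}$, where $x_{iab}=\frac1{n_2}\sum_jQ_{jb}(M^*_{ij}-\overline M_{aj})$. By (1), we have $\sum_b|x_{iab}|\le|r_i-t_a|+\gamma_a$. Therefore (6) and (11) give

$$
\sum_{a,b}\mathbb E(D^{(3)}_{ab})^2\le\frac\Gamma{n^2}\sum_{i,a}P_{ia}\big(|r_i-t_a|+\gamma_a\big)^2\lesssim\frac\Gamma{nk^2}.
$$

By the Cauchy–Schwarz inequality, this term contributes $O(\sqrt{\Gamma/n})$. The fourth term is symmetric to it.

Combining these bounds with (12) and (14), we obtain

$$
\mathbb E\|\widehat S-S^*\|_1\lesssim\frac1k+\sqrt{\frac\Gamma n}+\frac{k\Gamma}n+\frac{k\Gamma}{\sqrt N}.
$$

Since $\sqrt{\Gamma/n}\le1/k+k\Gamma/n$ and $N\le n^2$, this proves the second inequality in (3). The first holds because all entries lie in $[0,1]$.

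#### 5.4.4 Choice of the number of blocks

Take $c<1/2$. If $\rho>c$, there is nothing to prove. Otherwise $k=\lfloor c/\rho\rfloor\asymp1/\rho$ and $N\ge\sqrt n$.

Apply (2) with $s=e\log(n)/\lambda$ if $\lambda\le\log n$, and with $s=1$ otherwise. In both cases, $2k\log s\le2c\log n$ and $k^2/(s\lambda)\le c^2\log n$. Hence $\Gamma\le n^{\delta/8}$ when $c$ is small, and

$$
\frac{k^2\Gamma}{\sqrt N}\le\begin{cases}n^{-1/8}\log^2n&\text{if }\lambda\le\log n,\\ n^{\delta/8}\sqrt{\lambda/n}\,\log n\le n^{-3\delta/8}\log n&\text{if }\lambda>\log n.\end{cases}
$$

Both quantities are bounded, so the right side of (3) is $O(1/k)=O(\rho)$. ∎

## 6 Discussion

The shape of a permutation-based model can be learned well before its permutations can. Monotonicity is what makes this possible. For example, take independent random signs $s_i$ and $s'_j$. On any forest, the matrix $\mathbf 1\{s_i=s'_j\}$ produces the same Bernoulli responses in law as the constant matrix $1/2$. The two therefore cannot be told apart when $N=o(n)$.

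Our results leave the following questions open.

- What is the exact Frobenius rate for $N\ge n$? We conjecture that the lower bound $n/(N\log n)$ is sharp for $N\le n^{2-\delta}$.
- What is the rate without noise? Proposition 1 and Theorem 2 identify the threshold for consistency, but their bounds at $N=n^{1-\delta}$ are exponentially far apart in $1/\delta$. The proof of Proposition 1 connects this question to the reconstruction of words from their subsequences.
- What are the constants in the exponents $1-\Theta(\epsilon)$ and $1-\Theta(\sqrt\epsilon)$?
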